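\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[mathscr]{euscript}
\usepackage{times}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dbn}{\mathsf{DBN}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Universal Approximation by Deep Belief Networks:\\
A Short Proof and a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We give a short, elementary proof that deep belief networks with two binary hidden layers approximate every probability density in $L^q$, $1\leq q<\infty$. This is the first half of the main theorem of Sieber and Gehringer, under the same hypotheses. The second half, an error bound independent of the target density, is false: we show that the error can decay arbitrarily slowly. Our proof yields a corrected bound with an explicit constant. It rests on the observation that every kernel density estimator with $2^m$ sample points is a deep belief network with $m$ units in its first hidden layer.
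\end{abstract}

\section{Introduction}

A deep belief network (DBN) generates data by drawing a hidden state from a restricted Boltzmann machine (RBM) and then drawing the visible units given that state \cite{HOT06}. We consider real-valued visible units whose conditional law is a shifted and rescaled copy of a \emph{parental density} $\varphi$. For a target density $f$, let $e_m(f)$ be the $L^q$-distance from $f$ to the DBNs with hidden layers of sizes $m$ and $m+1$. The main theorem of Sieber and Gehringer \cite[Theorem 3.1]{SG22} makes two assertions about densities $f,\varphi\in L^q(\R^d)$. The first is that $e_m(f)\to0$ for $q\in[1,\infty)$. The second is that, for $q\in(1,\infty)$ and all $m$,
\begin{equation}\label{eq:claimed}
  e_m(f)\leq\frac{2\Upsilon_q\|\varphi\|_{L^q}}{m^\beta},
  \qquad \beta=1-\frac1{\min(q,2)},
\end{equation}
where $\Upsilon_q=\max(1,\E|G|^q)^{1/q}$ for a standard Gaussian variable $G$.

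\paragraph{Contributions.} That theorem cannot be proved in full as printed, because \eqref{eq:claimed} is false. We establish the following.
\begin{itemize}
  \item We prove the first assertion at full strength. The same argument gives the bound that the proof in \cite{SG22} yields once a scaling error is repaired, with a constant no larger and with $2^m$ in place of $m$.
  \item We show that \eqref{eq:claimed} fails for every $d$, every $q\in(1,\infty)$ and every $\varphi$, even if the constant may depend on $f$. No other rate can replace it.
  \item Under a logarithmic smoothness condition on $f$, we recover \eqref{eq:claimed} exactly as printed for all large $m$.
\end{itemize}

The argument in \cite{SG22} uses the Hahn--Banach theorem to place a smoothed target in a closed convex hull. It extracts a short convex combination using the Rademacher type of $L^q$, a theorem of Donahue et al.\ \cite{DGDS97} and Haagerup's Khintchine constants \cite{Haa81}. It then builds a network using the approximation theorem of Le Roux and Bengio \cite{LB08}. We need none of these five results. We write the network down, choose its locations at random, and estimate the error at each point by a scalar inequality proved in a few lines. Beyond basic integration theory, we use only the law of large numbers (for $q=1$) and Stirling's bound (to compare our constant with $\Upsilon_q$).

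\paragraph{Related works.} The reduction from DBNs to finite mixtures, with one hidden unit per component, appears in \cite{KFGI13,SG22}. Nguyen et al.\ \cite{NCNM20} proved by Hahn--Banach separation that mixtures of a bounded density approximate all densities in $L^q$. The closest work on the analytic side is \cite[Lemma 1 and Corollary 4]{NNWG25}, which gives bounds for mixtures with the correct dependence on the scale when $1<q<\infty$. It replaces separation by a partition into cubes, but still passes through the closed convex hull and then invokes a convex approximation theorem. Our proof has neither step.

The tools we use are classical. Sampling the components of a mixture is Maurey's empirical method \cite{Pis81}, and the resulting density is the Rosenblatt--Parzen kernel estimator. Its treatment in $L^1$ by Scheff\'e's identity is standard, see \cite{DG85}. Lemma~\ref{lem:moment} is an inequality of von Bahr--Esseen and Marcinkiewicz--Zygmund type. We prove it by Chatterjee's exchangeable-pair argument for even moments \cite[Theorem 1.5(iii)]{Cha07}, run with a real exponent. Our counterexample is in the spirit of Devroye's slow-rate theorem for density estimation \cite{Dev83}.

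\section{Deep Belief Networks}

We work with the model of \cite{SG22}. A binary RBM with layers of sizes $m$ and $n$ is a probability distribution on $\{0,1\}^m\times\{0,1\}^n$ of the form
\begin{equation*}
  \pi(h,h')\propto e^{-\cH(h,h')},\qquad
  \cH(h,h')=\langle h,Wh'\rangle+\langle h,b\rangle+\langle h',c\rangle,
\end{equation*}
with weights $W\in\R^{m\times n}$ and biases $b,c$. All RBMs constructed below have $b=0$ and $c=0$.

Write $\mathscr D(\R^d)$ for the Borel probability densities on $\R^d$ and $\mathscr D_q(\R^d)$ for those in $L^q$. Given $\varphi\in\mathscr D(\R^d)$, $\mu\in\R^d$ and $\sigma>0$, put $\varphi_\sigma(x)=\sigma^{-d}\varphi(x/\sigma)$ and $\varphi_{\mu,\sigma}(x)=\varphi_\sigma(x-\mu)$. A change of variables gives
\begin{equation}\label{eq:scaling}
  \|\varphi_{\mu,\sigma}\|_{L^q}=\sigma^{-\gamma}\|\varphi\|_{L^q},
  \qquad \gamma=d\Big(1-\frac1q\Big).
\end{equation}

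A DBN consists of an RBM $\pi$, a scale $\sigma>0$, and a location $\mu(h)\in\R^d$ for each $h\in\{0,1\}^m$. We identify it with its visible density
\begin{equation}\label{eq:dbn}
  p=\sum_{h,h'}\pi(h,h')\,\varphi_{\mu(h),\sigma}
\end{equation}
and denote the set of these densities by $\dbn_\varphi(d,m,n)$. Thus
\begin{equation*}
  e_m(f)=\inf_{p\in\dbn_\varphi(d,m,m+1)}\|f-p\|_{L^q}.
\end{equation*}
As in \cite{SG22}, the map $h\mapsto\mu(h)$ is arbitrary, so it has $d2^m$ parameters. To show that our proof does not depend on this freedom, we also treat \emph{linear} DBNs, for which $\mu(h)=\sum_ih_i\mu_i$ with $\mu_1,\dots,\mu_m\in\R^d$.

\section{Main Results}

Recall the exponents $\beta$ and $\gamma$ from \eqref{eq:claimed} and \eqref{eq:scaling}. We write $\star$ for convolution and set
\begin{equation*}
  K_q=2^{1/q}\sqrt{\max(1,q-1)}.
\end{equation*}

\begin{theorem}\label{thm:main}
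Let $q\in[1,\infty)$ and $f,\varphi\in\mathscr D_q(\R^d)$. Then $e_m(f)\to0$ as $m\to\infty$. If $q>1$, then for all $m\in\N$ and $\sigma>0$,
\begin{equation}\label{eq:bound}
  e_m(f)\leq\|f-f\star\varphi_\sigma\|_{L^q}
  +\frac{K_q\|\varphi\|_{L^q}}{\sigma^{\gamma}N^\beta},
  \qquad N=2^m.
\end{equation}
If only linear DBNs are allowed, both statements hold with $N=m$.
\end{theorem}

\begin{remark}\label{rem:constant}
We have $K_q\leq2\Upsilon_q$. This is clear for $q\leq2$. For $q>2$, the inequality $2^s\leq1+s$ on $[0,1]$ gives $K_q^2\leq(1+2/q)(q-1)\leq q+1$. Stirling's bound $\Gamma(x)\geq\sqrt{2\pi}\,x^{x-1/2}e^{-x}$, valid for $x>0$, gives
\begin{equation*}
  \Upsilon_q^2=2\bigg(\frac{\Gamma(\frac{q+1}2)}{\sqrt\pi}\bigg)^{2/q}
  \geq\Big(\frac2e\Big)^{1/q}\frac{q+1}{e}
  \geq\frac{2(q+1)}{e^2}\geq\frac{q+1}4.
\end{equation*}
\end{remark}

In particular, the last term of \eqref{eq:bound} is at most $\sigma^{-\gamma}$ times the right-hand side of \eqref{eq:claimed}. This factor is lost in \cite[Section 4.4]{SG22}, where the $L^q$-distance between translates of $\varphi_\sigma$ is replaced by that between translates of $\varphi$. Without it one could remove the first term of \eqref{eq:bound} at no cost by letting $\sigma\downarrow0$. The next result shows that no other argument can do so.

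\begin{theorem}\label{thm:slow}
Let $\varphi\in\mathscr D(\R^d)$, and let $(a_m)$ be a sequence in $[0,\frac18]$ tending to zero. There is a probability density $f\leq1$ such that
\begin{equation*}
  \|f-p\|_{L^q}\geq a_m
\end{equation*}
for all $q\in[1,\infty]$, all $m,n\in\N$ and all $p\in\dbn_\varphi(d,m,n)$.
\end{theorem}

This $f$ lies in every $\mathscr D_q(\R^d)$, so the choice $a_m=1/(8+\log m)$ contradicts \eqref{eq:claimed} for all large $m$. A rate therefore requires a further hypothesis on the target. A weak one suffices.

\begin{corollary}\label{cor:rates}
Let $q\in(1,\infty)$ and $f,\varphi\in\mathscr D_q(\R^d)$.
\begin{enumerate}
  \item If $\|f-f\star\varphi_\sigma\|_{L^q}=o(|\log\sigma|^{-\beta})$ as $\sigma\downarrow0$, then $e_m(f)=o(m^{-\beta})$. In particular, \eqref{eq:claimed} holds for all large $m$.
  \item If $\|f-f\star\varphi_\sigma\|_{L^q}=O(\sigma^s)$ as $\sigma\downarrow0$ for some $s>0$, then $e_m(f)=O\big(2^{-m\beta s/(s+\gamma)}\big)$.
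\end{enumerate}
\end{corollary}

\section{Proofs}

Two lemmas prepare the proof of Theorem~\ref{thm:main}, which is given in Section~\ref{sec:main}. The counterexample in Section~\ref{sec:slow} is independent of them.

\subsection{Equal-Weight Mixtures as Networks}

\begin{lemma}\label{lem:network}
Let $\varphi\in\mathscr D_q(\R^d)$ and $p=\frac1N\sum_{i=1}^N\varphi_{\mu_i,\sigma}$. If $N=2^m$, then $p\in\dbn_\varphi(d,m,m+1)$. If $N=m$, then $p$ is an $L^q$-limit of linear DBNs in $\dbn_\varphi(d,m,m+1)$.
\end{lemma}

\begin{proof}
For $N=2^m$, take $W=0$, so that $h$ is uniform on $\{0,1\}^m$, and let $\mu(h)$ run through $\mu_1,\dots,\mu_N$.

For $N=m$, take $\mu(h)=\sum_ih_i\mu_i$ and $W_{ij}=t(1-2\delta_{ij})$ with $t>0$. If $S$ and $T$ are the supports of $h$ and $h'$, and $r=|S\cap T|$, then
\begin{equation*}
  \cH(h,h')/t=|S||T|-2r\geq r^2-2r\geq-1.
\end{equation*}
The value $-1$ is attained exactly when $S=T=\{i\}$ for some $i\leq m$. As $t\to\infty$, the law $\pi$ tends to the uniform law on these $m$ states, so the finite sum \eqref{eq:dbn} tends to $p$ in $L^q$.
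\end{proof}

\subsection{A Scalar Moment Inequality}

\begin{lemma}\label{lem:moment}
Let $q\in(1,\infty)$, and let $Z_1,\dots,Z_N\geq0$ be i.i.d.\ with $\E Z_1^q<\infty$. Then $D=\frac1N\sum_{i=1}^NZ_i-\E Z_1$ satisfies
\begin{equation*}
  \E|D|^q\leq\big(K_qN^{-\beta}\big)^q\,\E Z_1^q.
\end{equation*}
\end{lemma}

\begin{proof}
Obtain $D'$ from $D$ by replacing $Z_1$ with a further independent copy $Z_0$. Put $\Delta=Z_1-Z_0=N(D-D')$ and $\psi(t)=|t|^{q-1}\sgn t$, so that $|D|^q=D\psi(D)$. Then
\begin{equation}\label{eq:swap}
  \E|D|^q=\E\big[(Z_1-\E Z_1)\psi(D)\big]=\E\big[\Delta\psi(D)\big]
  =\tfrac12\E\big[\Delta\big(\psi(D)-\psi(D')\big)\big].
\end{equation}
The three equalities use, in order, the symmetry of $D$ in $Z_1,\dots,Z_N$, the independence of $Z_0$ and $D$, and the exchange of $Z_0$ with $Z_1$. All terms are integrable by H\"older's inequality.

If $q\leq2$, then $|\psi(a)-\psi(b)|\leq2|a-b|^{q-1}$. For $ab\geq0$ this follows from the subadditivity of $t^{q-1}$, and otherwise from $|a|,|b|\leq|a-b|$. Hence \eqref{eq:swap} gives $\E|D|^q\leq N^{1-q}\,\E|\Delta|^q$.

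If $q>2$, then $|\psi(a)-\psi(b)|\leq(q-1)|a-b|(|a|^{q-2}+|b|^{q-2})$ by the mean value theorem. Using \eqref{eq:swap}, the same exchange, and H\"older's inequality, we get
\begin{equation*}
  \E|D|^q\leq\frac{q-1}N\,\E\big[\Delta^2|D|^{q-2}\big]
  \leq\frac{q-1}N\big(\E|\Delta|^q\big)^{2/q}\big(\E|D|^q\big)^{1-2/q},
\end{equation*}
so $\E|D|^q\leq\big(\frac{q-1}N\big)^{q/2}\,\E|\Delta|^q$.

In both cases we conclude with $|\Delta|^q\leq Z_0^q+Z_1^q$, which holds because $Z_0,Z_1\geq0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=2^m$, or $N=m$ in the linear case. Fix $\sigma>0$, draw $X_1,X_2,\dots$ independently with density $f$, and set
\begin{equation*}
  p_N=\frac1N\sum_{i=1}^N\varphi_{X_i,\sigma},\qquad g=f\star\varphi_\sigma.
\end{equation*}
By Lemma~\ref{lem:network}, $e_m(f)\leq\|f-p_N\|_{L^q}$ for every outcome. Therefore
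\begin{equation}\label{eq:split}
  e_m(f)\leq\|f-g\|_{L^q}+\E\|g-p_N\|_{L^q}.
\end{equation}
For fixed $x$, the number $p_N(x)$ is the average of the i.i.d.\ variables $\varphi_\sigma(x-X_i)\geq0$, which have mean $g(x)$. By Tonelli's theorem their $q$-th moment integrates over $x$ to $\|\varphi_\sigma\|_{L^q}^q$, so it is finite for almost every $x$.

If $q>1$, we apply Lemma~\ref{lem:moment} at each such $x$ and integrate:
\begin{equation*}
  \E\|g-p_N\|_{L^q}\leq\bigg(\int_{\R^d}\E|g(x)-p_N(x)|^q\,dx\bigg)^{1/q}
  \leq\frac{K_q\|\varphi_\sigma\|_{L^q}}{N^\beta}.
\end{equation*}
With \eqref{eq:scaling} and \eqref{eq:split}, this proves \eqref{eq:bound}. If $q=1$, we use that $g$ and $p_N$ both have integral one:
\begin{equation*}
  \E\|g-p_N\|_{L^1}=2\int_{\R^d}\E\big(g(x)-p_N(x)\big)_+\,dx\longrightarrow0
\end{equation*}
by the strong law of large numbers and dominated convergence, with majorant $g$.

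In either case the last term of \eqref{eq:split} vanishes as $m\to\infty$. Minkowski's integral inequality now gives
\begin{equation}\label{eq:smooth}
  \limsup_{m\to\infty}e_m(f)\leq\|f-g\|_{L^q}
  \leq\int_{\R^d}\varphi(y)\,\|f-f(\cdot-\sigma y)\|_{L^q}\,dy.
\end{equation}
As $\sigma\downarrow0$, the right-hand side tends to zero by continuity of translations in $L^q$ and dominated convergence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Take $\sigma=2^{-m\beta/(s+\gamma)}$ in \eqref{eq:bound}, with $s=1$ in the first case. The last term becomes $K_q\|\varphi\|_{L^q}\,2^{-m\beta s/(s+\gamma)}$. The other term is $o(m^{-\beta})$ in the first case and $O\big(2^{-m\beta s/(s+\gamma)}\big)$ in the second.
\end{proof}

\subsection{Arbitrarily Slow Approximation}\label{sec:slow}

A narrow component can cover only one of many distant cubes, and a wide component puts little mass on all of them together. We apply this observation along a sequence of network sizes. Below, $|\cdot|$ applied to a subset of $\R^d$ denotes Lebesgue measure.

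\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Fix $N\in\N$ and $\delta>0$. We first construct a set $E$ with $|E|=1$ such that every convex combination $p$ of at most $N$ densities $\varphi_{\mu_i,\sigma_i}$ satisfies
\begin{equation}\label{eq:miss}
  \int_Fp\leq\delta\qquad\text{for some $F\subset E$ with $|F|=\tfrac12$}.
\end{equation}
Since $\varphi$ is integrable, there is an $R>0$ such that $\varphi$ has mass at most $\delta$ on $\{|x|>R\}$ and on every set of measure at most $R^{-d}$. Let $E$ consist of $2N$ cubes of volume $1/(2N)$ at mutual distances greater than $2R^2$. The closed ball of radius $R^2$ around $\mu_i$ meets at most one cube, so we can choose $N$ cubes that meet none of these balls. Let $F$ be their union. We have
\begin{equation*}
  \int_F\varphi_{\mu_i,\sigma_i}=\int_{(F-\mu_i)/\sigma_i}\varphi.
\end{equation*}
The domain on the right lies in $\{|x|>R\}$ if $\sigma_i\leq R$, and it has measure at most $R^{-d}$ if $\sigma_i>R$. Each of these integrals is thus at most $\delta$, which proves \eqref{eq:miss}.

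Now choose integers $0=m_0<m_1<\cdots$ such that $a_m\leq2^{-k-2}$ whenever $k\geq1$ and $m>m_{k-1}$. Let $E_k$ be the set constructed for $N=2^{m_k}$ and $\delta=2^{-k-2}$. Then
\begin{equation*}
  f=\sum_{k\geq1}2^{-k}\1_{E_k}
\end{equation*}
is a probability density bounded by one. Suppose that $m_{k-1}<m\leq m_k$ and $p\in\dbn_\varphi(d,m,n)$. By \eqref{eq:dbn}, $p$ has at most $2^{m_k}$ components, so \eqref{eq:miss} provides a set $F\subset E_k$. As $|F|\leq1$, H\"older's inequality yields
\begin{equation*}
  \|f-p\|_{L^q}\geq\int_F(f-p)\geq2^{-k-1}-2^{-k-2}\geq a_m.\qedhere
\end{equation*}
\end{proof}

The proof allows a different scale for each component. Letting $\sigma$ depend on the hidden state therefore does not rescue \eqref{eq:claimed}.

\begin{remark}
The companion result \cite[Theorem 3.3]{SG22} asserts approximation in $L^\infty$ for bounded, uniformly continuous $f$ and bounded $\varphi$. It also needs a correction. Let $\varphi$ be the indicator of a compact, nowhere dense set of measure one. Every DBN $p$ then vanishes on a dense open set, so $\|f-p\|_{L^\infty}\geq\|f\|_{L^\infty}$ for every continuous density $f$.

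The assertion is true if $\varphi$ is uniformly continuous as well. Let $\omega$ be the modulus of continuity of $\varphi_\sigma$. Then $g-p_N$ has modulus at most $2\omega$, and averaging over balls $B_r$ of radius $r$ gives
\begin{equation*}
  \|g-p_N\|_{L^\infty}\leq2\omega(r)+|B_r|^{-1}\|g-p_N\|_{L^1}.
\end{equation*}
Letting $N\to\infty$ and then $r\downarrow0$, we deduce $\E\|g-p_N\|_{L^\infty}\to0$ from the case $q=1$. Hence \eqref{eq:smooth} holds for $q=\infty$, and its right-hand side vanishes as $\sigma\downarrow0$ by the uniform continuity of $f$.
\end{remark}

\section{Conclusion}

Universal approximation by deep belief networks in $L^q$ follows from one random choice of locations and a pointwise estimate. The same argument gives the error bound \eqref{eq:bound}. Removing either its smoothing term or its factor $\sigma^{-\gamma}$ would imply \eqref{eq:claimed}, which Theorem~\ref{thm:slow} rules out. The proof of the Kullback--Leibler bound in \cite[Corollary 3.5]{SG22} uses both statements corrected here, and we make no claim about that bound.

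\end{document}
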